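# An algebraic lower bound on the size of semidefinite robust counterparts for quartic models in at least fifteen moments

Claude

*Autonomous unpublished manuscript*

**Summary**

Moment expansion reduces worst-case analysis under bounded time-varying uncertainty to bounding a polynomial model in finitely many moments. This study asks how large a linear matrix inequality (LMI) must be in order to deliver such bounds rigorously and with accuracy $\varepsilon$ for all normalized models. We allow every LMI that is affine in the model coefficients, with arbitrary auxiliary variables. For models of degree at least 4 in $n\ge15$ moments, we prove that its size is at least $\varepsilon^{-\kappa}$ for every $\kappa<(n-14)/(4(n-4))$ and all sufficiently small $\varepsilon$. In this setting, no hierarchy of such LMIs converges faster than algebraically in its size. The same bound holds for semidefinite approximations of the convex hull of the reachable tube of a fixed polynomial system with a single additive disturbance. As a case study, we show that robust path constraints for the double integrator, with a variable output direction and a polynomial bound of degree 6, have no exact LMI reformulation.

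**KEYWORDS**

extension complexity, linear matrix inequality, moment expansion, robust optimal control, time-varying uncertainty

## 1 | INTRODUCTION

A robust control design depends on upper bounds for the worst-case cost and constraints. For nonlinear systems with bounded time-varying uncertainty, Houska, Li, and Chachuat [1] obtain these bounds by expanding the uncertainty in finitely many moments, enclosing the effect of the remainder by set propagation, and constructing polynomial models in the moments. Each model must then be bounded over the set of admissible moments, for instance by linear matrix inequality (LMI) or Bernstein techniques. This last step is the subject of the present paper. An LMI that is affine in the model coefficients is especially useful here, since it can be inserted in a design problem as a convex constraint, in the manner of a robust counterpart [2]. The question is how its size must grow as its conservatism is reduced.

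Earlier work on this question consists of constructions and of obstructions. The former include the moment and sum-of-squares hierarchies [3,4] and their extension to optimal control [5]. The known general convergence rates for these hierarchies are algebraic [6,7]. For some convex sets, a better choice of auxiliary variables gives far faster convergence. The second-order cone has polyhedral approximations with accuracy $\varepsilon$ and size $O(\log(1/\varepsilon))$ [8], and the matrix logarithm has semidefinite approximations that are smaller still [9]. One might therefore hope that polynomials of fixed degree, in a fixed number of moments, can be bounded by LMIs of size polynomial in $\log(1/\varepsilon)$.

The obstructions known to us do not rule this out. Stengle [10] and Baldi and Slot [11] prove degree lower bounds, but only for specific hierarchies. Scheiderer [12] proves that cones of nonnegative polynomials generally have no exact semidefinite representation, and further sets with this property are found in [13,14]. These results cover all LMIs but give no rate. Lee, Raghavendra, and Steurer [15] give quantitative bounds for all LMIs as the number of variables grows. Their sets are polytopes, which have exact representations in each fixed dimension.

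This study proves that the size must grow like a power of $1/\varepsilon$ when the degree is at least 4 and there are at least 15 moments. To our knowledge, this is the first such bound for a fixed convex semialgebraic set that applies to all semidefinite formulations. Section 2 formulates the problem and recalls the link with matrix factorizations. The lower bound is proved in Section 3, with the help of an estimate for rational matrix functions from Appendix A. Section 4 transfers it to the reachable tube of a fixed polynomial system. Section 5 turns to linear dynamics and shows that a family of path constraints for the double integrator has no exact LMI reformulation.

## 2 | PROBLEM FORMULATION AND PRELIMINARIES

We consider uncertain systems in the form

$$\dot x(t)=a(x(t),u(t))+B(t)w(t),\qquad x(0)=x_0,\qquad w(t)\in W\subseteq\mathbb R^{n_w},\qquad t\in[0,T],$$

where $u$ is the control and $w$ is a measurable uncertainty.

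**Assumption 1.** The set $W$ is compact and has nonempty interior.

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral or Euclidean norm. The cone of real positive semidefinite $r\times r$ matrices is denoted by $\mathbb S^r_+$.

### 2.1 | Range bounding for moment expansions

Let $\Phi_0,\Phi_1,\dots$ be the Legendre polynomials on $[0,T]$. The moment domain of order $N$ is

$$\Omega_N:=\left\{\left(\int_0^T w(t)\Phi_i(t)\,dt\right)_{i=0}^N\ \middle|\ w(t)\in W\right\}\subseteq\mathbb R^n,\qquad n=(N+1)n_w.$$

It is bounded. It also has nonempty interior, as is seen by adding small combinations of the $\Phi_i$ to a constant in the interior of $W$. These are the only properties that we use, so let $\Omega\subseteq\mathbb R^n$ be any bounded set with nonempty interior. A model of order $q$ is an element of the space $\mathcal P_q$ of polynomials on $\mathbb R^n$ with degree at most $q$.

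**Definition 1.** A *spectrahedral shadow of size $r$* is an affine image of a set $\{\lambda\mid L(\lambda)\succeq0\}$, where $L$ is an affine map into the symmetric $r\times r$ matrices.

The dimension of $\lambda$ is unrestricted, and linear equations do not count towards the size. Several LMIs or linear inequalities are combined into one block-diagonal LMI.

**Definition 2.** A *semidefinite range bounder* with accuracy $\varepsilon$ on $\Omega$ is a spectrahedral shadow $\mathcal C\subseteq\mathbb R\times\mathcal P_q$ with two properties:

1. If $(\gamma,p)\in\mathcal C$, then $\sup_\Omega p\le\gamma$.
2. If $\sup_\Omega|p|\le1$, then $(\gamma,p)\in\mathcal C$ for some $\gamma\le\sup_\Omega p+\varepsilon$.

The least size of such a range bounder is denoted by $r(\varepsilon)$.

This definition covers Bernstein bounds, fixed subdivisions of $\Omega$, and sum-of-squares certificates in any fixed basis of functions, polynomial or not. Evaluating $p$ on a net of $\Omega$, and adding a margin proportional to its largest coefficient, shows that $r(\varepsilon)=O(\varepsilon^{-n})$.

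### 2.2 | Semidefinite factorizations

Our lower bounds start from the following form of the factorization theorem of Gouveia, Parrilo, and Thomas [16].

**Proposition 1.** *Let $\mathcal C$ be a nonempty spectrahedral shadow of size $r$. There are matrices $Z(c)\in\mathbb S_+^{r+1}$, $c\in\mathcal C$, such that every affine function $\ell$ that is nonnegative on $\mathcal C$ has the form $\ell(c)=\langle Y,Z(c)\rangle$ for some $Y\in\mathbb S_+^{r+1}$.*

*Proof.* Write $\mathcal C=\pi(\{\lambda\mid L(\lambda)\succeq0\})$. Restrict $\lambda$ to the affine hull of the feasible set, and choose $\lambda_0$ in the relative interior of that set. The kernel of $L(\lambda_0)$ is contained in the kernel of every $L(\lambda)$. After removing it, we may assume that $L(\lambda_0)\succ0$. Semidefinite duality then gives $\ell(\pi(\lambda))=\langle Y',L(\lambda)\rangle+y_0$ with $Y'\succeq0$ and $y_0\ge0$. Take $Y=\operatorname{diag}(Y',y_0)$ and $Z(c)=\operatorname{diag}(L(\lambda),1)$, where $\lambda$ is any feasible preimage of $c$, and pad with zeros if necessary. ∎

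## 3 | SIZE OF RIGOROUS SEMIDEFINITE RANGE BOUNDERS

For $n\ge15$, let

$$\kappa_n:=\frac{n-14}{4(n-4)}.$$

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^n$ be bounded with nonempty interior, and let $n\ge15$, $q\ge4$, and $0<\kappa<\kappa_n$. Then*

$$r(\varepsilon)\ge\varepsilon^{-\kappa}$$

*for all sufficiently small $\varepsilon>0$. In particular, this holds for the moment domain $\Omega_N$ under Assumption 1 whenever $(N+1)n_w\ge15$.*

The proof uses the polynomial of Choi and Lam [17],

$$Q(\nu):=1+\nu_1^2\nu_2^2+\nu_2^2\nu_3^2+\nu_3^2\nu_1^2-4\nu_1\nu_2\nu_3 .$$

It is nonnegative by the arithmetic-geometric mean inequality, and it vanishes at $(1,1,1)$. It is not a sum of squares. Indeed, its Newton polytope allows only the monomials $1,\nu_1\nu_2,\nu_2\nu_3,\nu_3\nu_1$ in the squared polynomials, and these cannot produce a cubic term.

The idea of testing a representation on small copies of such a polynomial is due to Scheiderer [12]. His argument uses the analyticity of an exact representation near a generic point. For a quantitative result, we instead shear the copies and average over the shears. This averaging is a continuous version of the mixing property of inner products [18]. Composing a polynomial that is hard for sums of squares with a mixing map is also the strategy of [15], although the estimates here are different.

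Put $m:=n-3$ and split the variable as $\sigma=(y,v)\in\mathbb R^m\times\mathbb R^3$. For $0<\delta<1$ and $\theta=(\Theta,b)\in[0,1]^{3\times m}\times[0,1]^3$, define

$$F_\theta(y,v):=\delta^4\,Q\!\left(\frac{\Theta y+b-v}{\delta}\right).\tag{1}$$

These are nonnegative polynomials of degree 4 whose coefficients are bounded uniformly in $\theta$ and $\delta$. Each has a zero in $[-1,1]^n$, namely at $y=0$, $v=b-(\delta,\delta,\delta)$.

**Proposition 2.** *Let $n\ge15$ and $0<\beta<4\kappa_n$. There are constants $c_0,\delta_0>0$ with the following property. If $0<\delta<\delta_0$, and if matrices $Y(\sigma),Z(\theta)\in\mathbb S_+^r$ satisfy*

$$\big|\langle Y(\sigma),Z(\theta)\rangle-F_\theta(\sigma)\big|\le c_0\delta^4\tag{2}$$

*for all $\sigma\in[-1,1]^n$ and all $\theta$, then $r>\delta^{-\beta}$.*

No regularity of $Y$ or $Z$ is assumed. We prepare the proof with three lemmas. For an integer $j\ge2$, let $G_j:=\{0,\dots,2j-2\}^3$.

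**Lemma 1.** *There are real weights $\psi(\nu)$, $\nu\in G_j$, such that*

$$\sum_{\nu\in G_j}\psi(\nu)Q(\nu)=-1\qquad\text{and}\qquad\sum_{\nu\in G_j}\psi(\nu)h(\nu)^2\ge0$$

*for every polynomial $h$ of degree less than $j$ in each variable.*

*Proof.* Consider the space of polynomials of degree at most $2j-2$ in each variable. The sums of squares form a closed convex cone in this space, which does not contain $Q$. Hence some linear functional is nonnegative on the cone and equals $-1$ at $Q$. Evaluation on $G_j$ is an isomorphism from the space onto $\mathbb R^{G_j}$, so the functional is a weighted sum of values. ∎

**Lemma 2** (Newman [19]). *For every integer $J\ge5$, there are real polynomials $R_1,R_2$ of degree at most $J$, with $R_2>0$ on $[0,1]$, such that $R=R_1/R_2$ satisfies $|R(s)-\sqrt s|\le3e^{-\sqrt J}$ on $[0,1]$.*

This is Newman's approximation of $|x|$ by an even rational function, written in the variable $s=x^2$. In what follows, trigonometric polynomials have period 1 in each variable.

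**Lemma 3.** *Let $S:\mathbb R^3\to\mathbb R^{r\times r}$ satisfy $\|S\|\le2$. Suppose that its entries are quotients of real trigonometric polynomials of degree at most $\Lambda\ge1$ in each variable, with a common denominator that has no real zeros. Let $\delta,\tau\in(0,1)$. For every $v\in[0,1]^3$ outside a set of measure at most $C_j\Lambda\delta(r^2/\tau)^{1/j}$, there is a real matrix polynomial $\widetilde S$ of degree less than $j$ in each variable such that*

$$\|S(v+\delta\nu)-\widetilde S(\nu)\|\le C_j\,r\tau\qquad\text{for all }\nu\in G_j .$$

*The constant $C_j$ depends only on $j$.*

*Proof.* See Appendix A. ∎

*Proof of Proposition 2.* Since $4\kappa_n=1-10/(m-1)$, the number

$$\vartheta:=1-\frac{10}{m-1}-\beta$$

lies in $(0,1)$. Fix an integer $j>9/\vartheta$. Below, $C$ denotes constants that depend only on $n$ and $\beta$, and $c_0\le1$ is chosen at the end. Suppose that (2) holds with $r\le\delta^{-\beta}$. In particular, $r\le\delta^{-1}$.

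*Step 1: Normalization.* Partition the parameter box into finitely many small boxes, and replace $Z$ on each of them by one of its values there. By uniform continuity of $F_\theta(\sigma)$, we can arrange that (2) still holds with $2c_0$ in place of $c_0$.

We now rescale the factors, in the spirit of [20]. Restrict all matrices to the sum of the ranges of the $Z(\theta)$, which can only decrease $r$. Let $\overline Z\succ0$ maximize the determinant over the convex hull of the finitely many $Z(\theta)$. First-order optimality gives $\operatorname{tr}(\overline Z^{-1}Z(\theta))\le r$. Moreover, $\langle Y(\sigma),\overline Z\rangle\le C$ by (2). Replacing $Z$ by $\overline Z^{-1/2}Z\overline Z^{-1/2}$ and $Y$ by $\overline Z^{1/2}Y\overline Z^{1/2}$ preserves all inner products and yields

$$\operatorname{tr}Y(\sigma)\le C,\qquad\operatorname{tr}Z(\theta)\le r.\tag{3}$$

*Step 2: Averaging over the shears.* Extend $Z(\Theta,b)$ periodically from $b\in[0,1)^3$ to $b\in\mathbb R^3$, and set

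$$M_y(\zeta):=\int_{[0,1]^{3\times m}}Z(\Theta,\zeta-\Theta y)\,d\Theta,\qquad\zeta\in\mathbb R^3 .$$

This function is periodic and satisfies $0\preceq M_y\preceq rI$. It is continuous for $y\ne0$, because $\zeta-\Theta y$ then meets the discontinuities of $Z$ only for a null set of $\Theta$.

If $y\in[0,1/(4m)]^m$ and $\zeta\in[1/4,1)^3$, then $\zeta-\Theta y\in[0,1)^3$ for every $\Theta$. For these arguments and all $v\in[0,1]^3$, averaging (2) gives

$$\left|\langle Y(y,v),M_y(\zeta)\rangle-\delta^4Q\!\left(\frac{\zeta-v}{\delta}\right)\right|\le2c_0\delta^4.\tag{4}$$

We claim that $M_y$ is close to a trigonometric polynomial of low degree for a suitable $y$. Let $\widehat Z(\Theta,k)$, $k\in\mathbb Z^3$, be the Fourier coefficients of $Z$ with respect to $b$. Those of $M_y$ are

$$\widehat M_y(k)=\int\widehat Z(\Theta,k)\,e^{-2\pi\mathrm i\,k^\top\Theta y}\,d\Theta .$$

For $k\ne0$, choose $i$ with $|k_i|=|k|_\infty$. Integration over the $i$th row of $\Theta$ is a Fourier transform on $\mathbb R^m$, evaluated at $k_iy$. Apply the Cauchy–Schwarz inequality to the other two rows and Plancherel's theorem to this one. The result is

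$$\int_{\mathbb R^m}\|\widehat M_y(k)\|_F^2\,dy\le|k|_\infty^{-m}\int\|\widehat Z(\Theta,k)\|_F^2\,d\Theta .$$

By Parseval's identity and (3),

$$\int_{\mathbb R^m}\sum_{k\ne0}|k|_\infty^m\|\widehat M_y(k)\|_F^2\,dy\le\iint\|Z(\Theta,b)\|_F^2\,db\,d\Theta\le r^2 .$$

We can therefore fix a nonzero $y\in[0,1/(4m)]^m$ for which the sum on the left is at most $Cr^2$. Write $M:=M_y$, and put $D:=\lceil\delta^{-10/(m-1)}\rceil$. Another application of the Cauchy–Schwarz inequality gives

$$\rho:=\sum_{|k|_\infty>D}\|\widehat M(k)\|_F\le CrD^{(3-m)/2}\le C\delta^{-\beta+5-10/(m-1)}=C\delta^{4+\vartheta}.\tag{5}$$

Let $P$ be the Fourier sum of $M$ over $|k|_\infty\le D$, plus $\rho I$. This is a real symmetric trigonometric matrix polynomial, and for small $\delta$,

$$0\preceq M\preceq P\preceq M+2\rho I\preceq2rI.\tag{6}$$

*Step 3: A rational square root.* Apply Lemma 2 with $J:=\lceil49\log^2(1/\delta)\rceil$, so that its error is at most $3\delta^7$. Define the symmetric matrix function

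$$S(\zeta):=R\big(P(\zeta)/(2r)\big).$$

By (6) and the spectral theorem,

$$\|S\|\le2,\qquad\|2rSS^\top-P\|\le Cr\delta^7\le C\delta^6.\tag{7}$$

By Cramer's rule, the entries of $S$ have the common denominator $\det R_2(P/(2r))$, which is positive. The numerators and the denominator have degree at most $\Lambda:=JrD$ in each variable.

Now use Lemma 3 with $\tau=\delta^7$. The exceptional set has measure at most

$$CJrD\,\delta^{1-9/j}\le C\log^2(1/\delta)\,\delta^{\vartheta-9/j},$$

which tends to zero with $\delta$. For small $\delta$, we can thus choose $v\in[1/4,1/2]^3$ outside this set. The corresponding polynomial $\widetilde S$ differs from $S(v+\delta\,\cdot)$ by at most $Cr\delta^7$ on $G_j$. Together with (5), (6), (7), and $r\le\delta^{-1}$, this gives

$$\big\|2r\widetilde S(\nu)\widetilde S(\nu)^\top-M(v+\delta\nu)\big\|\le2\rho+C\delta^6+Cr^2\delta^7\le C\delta^{4+\vartheta},\qquad\nu\in G_j.\tag{8}$$

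*Step 4: Contradiction.* Put $Y:=Y(y,v)$. For small $\delta$, all points $v+\delta\nu$ with $\nu\in G_j$ lie in $[1/4,1)^3$. Hence (3), (4), and (8) imply

$$\Big|\,2r\|Y^{1/2}\widetilde S(\nu)\|_F^2-\delta^4Q(\nu)\Big|\le2c_0\delta^4+C\delta^{4+\vartheta},\qquad\nu\in G_j .$$

The first term on the left is a sum of squares of polynomials of degree less than $j$ in each variable. Summing with the weights from Lemma 1 yields

$$0\le-\delta^4+\big(2c_0\delta^4+C\delta^{4+\vartheta}\big)\sum_{\nu\in G_j}|\psi(\nu)| .$$

Choose $c_0\le1$ with $4c_0\sum_\nu|\psi(\nu)|\le1$. The last inequality is then false for all sufficiently small $\delta$. ∎

*Proof of Theorem 1.* An invertible affine change of variables preserves $\mathcal P_q$, so we may assume that $\Omega\supseteq[-1,1]^n$. Choose $K$ such that $\sup_\Omega|F_\theta|\le K$ for all $\theta$ and all $\delta<1$. Fix $\beta\in(4\kappa,4\kappa_n)$, and define $\delta$ by $K\varepsilon=c_0\delta^4$.

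Let $\mathcal C$ be a range bounder of size $r$ and accuracy $\varepsilon$. The model $p_\theta:=-F_\theta/K$ satisfies $\sup_\Omega|p_\theta|\le1$ and $\sup_\Omega p_\theta=0$. By Definition 2, we have $(\gamma_\theta,p_\theta)\in\mathcal C$ for some $\gamma_\theta\in[0,\varepsilon]$.

For each $\sigma\in\Omega$, the function $(\gamma,p)\mapsto K(\gamma-p(\sigma))$ is nonnegative on $\mathcal C$. Proposition 1 therefore provides matrices in $\mathbb S_+^{r+1}$ with

$$\langle Y(\sigma),Z(\theta)\rangle=F_\theta(\sigma)+K\gamma_\theta .$$

Thus (2) holds, and Proposition 2 gives $r+1>(K\varepsilon/c_0)^{-\beta/4}$. Since $\beta/4>\kappa$, the claim follows. ∎

**Remark 1.** With a scalar uncertainty, Theorem 1 applies to all expansion orders $N\ge14$. For $N=15$, the largest order used in the case study of [1], we have $\kappa_{16}=1/24$. The exponent $\kappa_n$ tends to $1/4$ as $n$ grows. Combined with the net bound from Section 2.1, the theorem places $r(\varepsilon)$ between two fixed powers of $1/\varepsilon$.

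**Remark 2.** The theorem concerns one LMI that serves all normalized models and is affine in their coefficients. It does not restrict procedures that adapt to a given model, such as branch-and-bound, or certificates that are bilinear in the model and a multiplier.

## 4 | ROBUST CONSTRAINTS FOR A FIXED DYNAMIC SYSTEM

In a particular control problem, only some polynomial models arise. We show next that the obstruction persists for a single system, even when its state constraints are linear.

Fix $n\ge15$, and consider on $[0,1]$ the system

$$\begin{aligned}\dot z_0&=w, && |w|\le1,\\ \dot z_i&=z_{i-1}, && 1\le i\le n,\\ \dot\chi_\alpha&=\sum_{i:\,\alpha_i>0}\alpha_i\,z^{\alpha-e_i}z_{i-1}, && \alpha\in\mathbb N^n,\ 2\le|\alpha|\le4,\end{aligned}\tag{9}$$

with zero initial state. Here $z=(z_1,\dots,z_n)$, and $e_i$ is the $i$th unit vector. The dynamics are polynomial, and the scalar uncertainty enters additively. Let $X$ be the reachable tube in state space, that is, the set of all states $x=(z_0,z,\chi)$ reached at some time in $[0,1]$. The set of robustly satisfied linear path constraints is

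$$U^*:=\{c\mid c^\top x\le1\ \text{ for all }x\in X\}.$$

**Theorem 2.** *Let $n\ge15$ and $0<\kappa<\kappa_n$. For system (9) and all sufficiently small $\varepsilon>0$, each of the following has size at least $\varepsilon^{-\kappa}$:*

1. *every spectrahedral shadow $\overline X$ that contains $X$ and lies within distance $\varepsilon$ of $\operatorname{conv}X$;*
2. *every spectrahedral shadow $U$ with $(1-\varepsilon)U^*\subseteq U\subseteq U^*$.*

*Proof.* The set $X$ is bounded and contains the origin, and $\chi_\alpha=z^\alpha$ on $X$. The projection of $X$ onto $z$ has nonempty interior, because a chain of integrators is controllable. Choose affine coordinates $\sigma$ for $z$ in which this projection contains $[-1,1]^n$. For each $\sigma$ in this cube, choose a state $x(\sigma)\in X$ above it.

Every polynomial of degree at most 4 in $\sigma$ is an affine function of the state on $X$. We can therefore write

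$$F_\theta(\sigma)=f_\theta-c_\theta^\top x\qquad\text{on }X,$$

where $f_\theta\ge0$, and $f_\theta+\|c_\theta\|\le C$ uniformly in $\theta$ and $\delta$.

In the first case, the affine function $f_\theta-c_\theta^\top x+C\varepsilon$ is nonnegative on $\overline X$. Applying Proposition 1 at the points $x(\sigma)$ gives a factorization of $F_\theta(\sigma)+C\varepsilon$.

In the second case, $c_\theta/(f_\theta+\varepsilon)$ belongs to $U^*$, so $c_\theta':=(1-\varepsilon)c_\theta/(f_\theta+\varepsilon)$ belongs to $U$. The function $c\mapsto1-c^\top x(\sigma)$ is nonnegative on $U$. Apply Proposition 1 at the points $c'_\theta$, and multiply each $Z(c'_\theta)$ by $f_\theta+\varepsilon$. This gives a factorization of

$$(f_\theta+\varepsilon)\big(1-c_\theta'^\top x(\sigma)\big)=F_\theta(\sigma)+\varepsilon\big(1+c_\theta^\top x(\sigma)\big).$$

In both cases, a shadow of size $r$ yields factors in $\mathbb S_+^{r+1}$ that approximate $F_\theta(\sigma)$ with a uniform error $O(\varepsilon)$. Taking $\delta$ to be a sufficiently large constant multiple of $\varepsilon^{1/4}$, we conclude from Proposition 2 as in the proof of Theorem 1. ∎

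Theorem 2 makes no assumption on how the enclosure is constructed. It applies equally to LMIs obtained from moment expansions, from occupation measures [5], or from convex hulls and intersections of ellipsoids and zonotopes.

## 5 | CASE STUDY

The preceding results rely on nonlinearity. We now consider a linear system, the double integrator

$$\ddot x=w,\qquad x(0)=\dot x(0)=0,\qquad|w|\le1 .$$

At each fixed time, its reachable set is bounded by two parabolic arcs and is described by two $2\times2$ LMIs. See Haddad and Halder [21] for the geometry of such sets. We impose the path constraint $c_1x(t)+c_2\dot x(t)\le g(t)$ for all $t\in[0,1]$ and all admissible $w$, where $g$ is a polynomial of degree at most 6. The robustly feasible data form the convex semialgebraic cone

$$\mathcal K:=\left\{(c_1,c_2,g)\ \middle|\ \int_0^t|c_1\tau+c_2|\,d\tau\le g(t)\ \text{ for all }t\in[0,1]\right\}.$$

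For fixed $(c_1,c_2)$, the integral is a fixed piecewise polynomial, so the constraint on $g$ reduces to LMIs for nonnegative univariate polynomials. This reduction breaks down when the switching time of the worst-case uncertainty moves with the data.

**Theorem 3.** *The cone $\mathcal K$ is not a spectrahedral shadow.*

*Proof.* We follow the local approach of [12], and allow fractional powers as in [14]. Let $\Pi(y):=y(y+1)(y+2)$ and

$$F(y,e):=\Pi(y)^2-2ey+e^2,\qquad y\in\mathbb R,\ e>0.$$

*Step 1: Test functions.* For $0<d<t<1$, the linear function

$$\ell_{t,d}(c_1,c_2,g):=g(t)+\int_0^{t-d}(c_1\tau+c_2)\,d\tau-\int_{t-d}^t(c_1\tau+c_2)\,d\tau$$

is nonnegative on $\mathcal K$. For $s\in(0,1)$ and $\eta>0$, put

$$g_{s,\eta}(t):=\tfrac12s^2-\tfrac12(t-s)^2+\eta^2\,\Pi\big((t-s)/\eta\big)^2 .$$

We have $\int_0^t|\tau-s|\,d\tau=\tfrac12s^2-\tfrac12(t-s)^2+\max\{t-s,0\}^2$, and $\Pi(y)^2\ge y^2$ for $y\ge0$. Hence $(1,-s,g_{s,\eta})\in\mathcal K$. Direct substitution gives

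$$\ell_{s+\eta y,\,\eta e}(1,-s,g_{s,\eta})=\eta^2F(y,e).\tag{10}$$

*Step 2: Passing to a limit.* Suppose that $\mathcal K$ is a spectrahedral shadow. By Proposition 1, $\ell_{t,d}=\langle Y(t,d),Z(\cdot)\rangle$ on $\mathcal K$. This identity amounts to finitely many linear equations in $Y(t,d)$ and the coefficients of $\ell_{t,d}$. We may therefore choose $Y$ semialgebraic, by semialgebraic selection [22]. Since $\langle Y,Z\rangle=\|Y^{1/2}Z^{1/2}\|_F^2$, each function $(t,d)\mapsto\ell_{t,d}(c_1,c_2,g)$ is a sum of squares from the finite-dimensional space $V$ spanned by the entries of $Y^{1/2}$.

We use Puiseux's theorem with a parameter [23]. It states that, for all but finitely many $s\in(0,1)$, a semialgebraic function of $(t,d)$ agrees near $(s,0)$, for $d>0$, with a power of $d^{-1/\mu}$ times a convergent power series in $t-s$ and $d^{1/\mu}$, for some integer $\mu\ge1$. Fix $s$ and $\mu$ that work for all of $V$.

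Give $t-s$ and $d$ degree 1. Choose a basis $f_1,\dots,f_k$ of the germs of $V$ whose lowest homogeneous parts $f_i^0$ are linearly independent, and let $\omega_i$ be their degrees. As $\eta\to0$, the functions $\eta^{-\omega_i}f_i(s+\eta y,\eta e)$ converge uniformly on $[0,1]\times[1,2]$ to $f_i^0(y,e)$.

By (10), $F$ is a positive semidefinite quadratic form in these rescaled functions. Integrating over the rectangle shows that the matrices of these forms remain bounded, since the $f_i^0$ are linearly independent. Passing to a subsequence, and then continuing analytically, we obtain

$$F(y,e)=\Big\|\sum_\alpha h_\alpha(y)\,e^\alpha\Big\|^2\qquad(y\in\mathbb R,\ e>0).\tag{11}$$

The sum is finite, the exponents $\alpha$ are rational, and each $h_\alpha$ is a vector of real polynomials.

*Step 3: Identity (11) is impossible.* Lowest and highest terms cannot cancel in a sum of real squares. Comparing the lowest powers of $e$ shows that $\alpha\ge0$ and $\|h_0\|^2=\Pi^2$. Giving $y$ weight 1 and $e$ weight 3, and comparing the highest terms, shows that

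$$\deg h_\alpha\le3(1-\alpha).$$

At each of the three roots of $\Pi$, we have $F=O(e)$ as $e\to0$. Thus every $h_\alpha$ with $\alpha<1/2$ vanishes at these roots. The degree bound now forces $h_\alpha=0$ for $0<\alpha<1/2$, and $h_0=\Pi\,h$ for a constant vector $h$.

Comparing the coefficients of $e$ in (11) gives

$$-2y=\|h_{1/2}(y)\|^2+2\Pi(y)\,h^\top h_1 .$$

Here $h_{1/2}$ has degree at most 1, and $h_1$ is constant. The coefficient of $y^3$ forces $h^\top h_1=0$. It follows that $-2y\ge0$ for all real $y$, a contradiction. ∎

## 6 | CONCLUSIONS

This paper has established limits on the semidefinite bounds used in rigorous robust optimal control. For models of degree at least 4 in at least 15 moments, a fixed LMI that is affine in the model and has uniform accuracy $\varepsilon$ must have size at least a fixed power of $1/\varepsilon$ (Theorem 1). The same is true for the convex hull of the reachable tube of the polynomial system (9), and for its set of robustly satisfied linear constraints (Theorem 2). No choice of basis or auxiliary variables can therefore give geometric convergence in these settings. For the double integrator, path constraints with a variable output direction and a bound of degree 6 have no exact LMI reformulation (Theorem 3), although we have not obtained a rate in that case.

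The threshold $n\ge15$ and the exponent $\kappa_n$ come from the proof, and we do not claim that they are sharp. It remains open whether the true exponent grows with $n$, and whether quadratic models on $\Omega_N$ admit LMI bounds of size polynomial in $\log(1/\varepsilon)$.

## APPENDIX A | LOCAL POLYNOMIAL APPROXIMATION OF RATIONAL MATRIX FUNCTIONS

This appendix proves Lemma 3. The scalar estimate in the first step is of a classical type, going back to Dolzhenko [24]. The second step extends it to matrices, with the factor $r^2$ entering only through its $j$th root. We write $\Delta_h^j$ for the $j$th forward difference with step $h$.

*Step 1: Scalar functions.* Let $g=g_1/g_2$ be a quotient of real univariate trigonometric polynomials of degree at most $\Lambda$, where $g_2$ has no real zeros. Suppose that $|g|\le H$ and $0<\tau\le H$. We claim that

$$\operatorname{meas}\{s\in[0,1]\mid|\Delta_\delta^jg(s)|>\tau\}\le12j(j+1)\,\Lambda\delta\,(H/\tau)^{1/j}.\tag{A1}$$

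Consider the open subset $E:=\{|g^{(j)}|>\tau\delta^{-j}\}$ of the circle $\mathbb R/\mathbb Z$. The derivative $g^{(j)}$ has mean zero, so it vanishes somewhere, and $E$ is not the whole circle. This derivative is a quotient of trigonometric polynomials of degree at most $(j+1)\Lambda$. Each of the equations $g^{(j)}=\pm\tau\delta^{-j}$ therefore has at most $2(j+1)\Lambda$ solutions, and $E$ consists of at most $4(j+1)\Lambda$ arcs.

If one of these arcs contains $[s,s+jh]$, the mean value theorem for finite differences gives

$$h^j\tau\delta^{-j}\le|\Delta_h^jg(s)|\le2^jH .$$

Each arc thus has length at most $2j\delta(H/\tau)^{1/j}$. By the same mean value theorem, $|\Delta_\delta^jg(s)|>\tau$ implies that $[s,s+j\delta]$ meets $E$. Enlarging each arc by $j\delta$ proves (A1).

*Step 2: Matrix functions.* Restrict $S$ to a line parallel to a coordinate axis. For each sign matrix $\Sigma\in\{-1,1\}^{r\times r}$, the function $g_\Sigma:=\langle\Sigma,S\rangle$ satisfies the hypotheses of Step 1 with $H=2r^2$. This is where the common denominator is used.

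Suppose that some entry of $\Delta_\delta^jS(s)$ exceeds $\tau$ in absolute value. Pair the sign matrices that differ only in this entry. For at least one member of each pair, $|\Delta_\delta^jg_\Sigma(s)|>\tau$. Averaging (A1) over $\Sigma$ shows that the set of such $s$ has measure at most

$$24j(j+1)\,\Lambda\delta\,(2r^2/\tau)^{1/j}.$$

*Step 3: Grids.* Apply Fubini's theorem, and take a union over the three coordinate directions and the points of $G_j$. For all $v\in[0,1]^3$ outside a set of measure $C_j\Lambda\delta(r^2/\tau)^{1/j}$, every $j$th coordinate difference of every entry of the array

$$\big(S(v+\delta\nu)\big)_{\nu\in G_j}$$

is then at most $\tau$ in absolute value.

The linear map that sends a scalar array on $G_j$ to these differences depends only on $j$. Its kernel consists of the restrictions of polynomials of degree less than $j$ in each variable. Each entry of the array is consequently within $C_j\tau$ of such a polynomial, uniformly on $G_j$. Collecting these polynomials in $\widetilde S$ gives $\|S(v+\delta\nu)-\widetilde S(\nu)\|\le C_jr\tau$ for all $\nu\in G_j$. ∎
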